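# Learning inside a shrinking box: How the largest error decides stability in multi-agent reinforcement learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning agents can maintain a cooperative convention only if small disturbances die out. Geng et al. recently showed that this happens, under both $\varepsilon$-greedy Q-learning and actor–critic learning, whenever each action of the convention is a strict best response. Their proof computes a Jacobian for each algorithm and locates its spectrum, using M-matrix theory in the case of Q-learning. Here, we derive the full result from one elementary observation: a trajectory cannot reach the wall of a shrinking box if its largest coordinate shrinks faster than the wall. The proof needs no eigenvalues, linearization or comparison theorem, and one short lemma serves both algorithms. For Q-learning, it also gives an explicit region of attraction and convergence rate, and it extends to environments that have not reached stationarity.

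**Keywords:** cooperation, multi-agent reinforcement learning, stochastic games, exponential stability

Cooperation among self-interested individuals must withstand occasional mistakes. Evolutionary game theory studies this problem for strategies that spread by reproduction or imitation [1, 2]. In multi-agent reinforcement learning (MARL), the disturbances are errors in value estimates and policies, and their fate can be studied through deterministic learning dynamics [3].

For repeated two-player games, candidate outcomes of learning have been identified by solving the Bellman equations self-consistently [4, 5]. Geng et al. [6] proved a general stability criterion for partially observable stochastic games: a profile of strict best responses attracts nearby trajectories of both Q-learning and actor–critic learning. This is their main theorem, and their thresholds for stable cooperation follow from it. Their proof is spectral, and it is the only proof of the theorem that we know of.

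Related questions have a longer history. Stability of single-agent Q-learning dynamics has been established through the maximum norm [7–9], switching systems [10], polynomial Lyapunov functions [11] and integrating factors [12]. Under $\varepsilon$-greedy exploration, the dynamics are affine within each greedy region and discontinuous between regions [13]. For policy dynamics, strict equilibria are known to attract under the replicator equation and related learning rules [2, 14, 15].

Building on the classical first-contact method for differential inequalities [16, 17], we give a direct proof of the whole criterion. We surround the equilibrium with a box that shrinks exponentially and examine the first moment at which a trajectory would touch it. The sign of one derivative rules out such a moment. This single step shows both that agents stay near the profile and that they converge to it.

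## 1 Results

### 1.1 Model overview

#### 1.1.1 Game environments

We use the finite partially observable stochastic game of [6], with action set $\mathcal A$ and discount factor $\gamma\in[0,1)$. Under a joint policy $X$, agent $i$ chooses action $a$ at observation $o$ with probability $X^i(o,a)$. In the stationary environment, this choice earns the expected reward $\tilde R^i(o,a)$ and leads to observation $o'$ with probability $\tilde T^i(o,a,o')$. A batch of samples contains the pair $(o,a)$ with probability $\tilde\nu^i(o,a)$. All three coefficients are functions of $X$ (Methods).

As in [6], the policies considered are assumed to induce a unique stationary state distribution, under which every observation has positive probability. If the available actions depend on the observation, $a$ ranges over those available. Throughout, $\|\cdot\|$ denotes the largest absolute entry of a vector.

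#### 1.1.2 Reinforcement learning algorithms

Q-learning with learning rate $\alpha>0$ follows

$$
\frac{\mathrm d}{\mathrm dt}Q^i(o,a)=\alpha\tilde\nu^i(o,a)\Big[\tilde R^i(o,a)+\gamma\sum_{o'}\tilde T^i(o,a,o')\max_{a'}Q^i(o',a')-Q^i(o,a)\Big]. \tag{1}
$$

The coefficients are evaluated at the $\varepsilon$-greedy policy of the current table $Q$. This policy chooses a maximizer of $Q^i(o,\cdot)$ with probability $1-\varepsilon$ and a uniformly random action otherwise.

Actor–critic learning with learning rate $\alpha_X>0$ and temperature $\tau>0$ follows

$$
\frac{\mathrm d}{\mathrm dt}X^i(o,a)=\frac{\alpha_X}{\tau}X^i(o,a)\Big[\bar Q^i(o,a)-\sum_{a'}X^i(o,a')\bar Q^i(o,a')\Big] \tag{2}
$$

on the space of joint policies, where the critic solves

$$
\bar Q^i(o,a)=\tilde R^i(o,a)+\gamma\sum_{o',a'}\tilde T^i(o,a,o')X^i(o',a')\bar Q^i(o',a'). \tag{3}
$$

#### 1.1.3 Best-response consistency

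A profile $g$ prescribes an action $g^i(o)$ for each agent and observation. Let $X_g^\varepsilon$ be the policy that follows $g$ with exploration rate $\varepsilon\in[0,1]$. With coefficients evaluated at $X_g^\varepsilon$, the linear system

$$
Q_g^i(o,a)=\tilde R^i(o,a)+\gamma\sum_{o'}\tilde T^i(o,a,o')\,Q_g^i(o',g^i(o')) \tag{4}
$$

has a unique solution (Methods). Its smallest gap is

$$
\Delta=\min_{i,\;o,\;a\ne g^i(o)}\big[Q_g^i(o,g^i(o))-Q_g^i(o,a)\big].
$$

Following [6], we call $g$ *best-response consistent* at $\varepsilon$ if $\Delta>0$.

### 1.2 Stability under both learning algorithms

We state the criterion of Geng et al. with the explicit constants that our proof provides.

**Theorem 1 (Strict best responses are exponentially stable).** *Let $g$ be best-response consistent at $\varepsilon$.*

*(a) If $\varepsilon>0$, then $Q_g$ is an equilibrium of (1). Every trajectory with $\|Q(0)-Q_g\|<\Delta/2$ keeps $g$ as its unique greedy profile and satisfies*

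$$
\|Q(t)-Q_g\|\le e^{-\alpha(1-\gamma)\nu_{\min}t}\,\|Q(0)-Q_g\|,\qquad t\ge0,
$$

*where $\nu_{\min}>0$ is the smallest $\tilde\nu^i(o,a)$ under $X_g^\varepsilon$.*

*(b) If $\varepsilon=0$, then $X_g^0$ is an equilibrium of (2). Every trajectory starting sufficiently close to it satisfies*

$$
\|X(t)-X_g^0\|\le|\mathcal A|\,e^{-\alpha_X\Delta t/(2\tau)}\,\|X(0)-X_g^0\|,\qquad t\ge0.
$$

Intuitively, a Q-learner moves each error toward $\gamma$ times an average of errors. A small error may grow in this way, but the largest one must shrink. Under actor–critic learning, the errors are the probabilities of unprescribed actions, and near $X_g^0$ all of them shrink.

The Supplementary Information of [6] also formulates the criterion for solutions of the coupled Bellman optimality equations, that is, tables at which every bracket in (1) vanishes. The next proposition shows that Theorem 1 covers this formulation, and it supplies the converse.

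**Proposition 1.** *Let $\varepsilon>0$ and let $Q$ have $g$ as its unique greedy profile. Then $Q$ is an equilibrium of (1) if and only if it solves the coupled Bellman optimality equations, and this holds if and only if $Q=Q_g$. In particular, an equilibrium with unique greedy profile $g$ exists if and only if $\Delta>0$.*

### 1.3 Direct reciprocity

The explicit radius shows how large a disturbance cooperation can absorb. Consider Win-Stay, Lose-Shift in the repeated donation game with benefit $b$ and cost $c$. The gaps computed in [6] give

$$
\Delta=\gamma(1-\varepsilon)\big[b(1-\varepsilon)-c\big]-c.
$$

For $b=5$, $c=1$, $\gamma=0.999$ and $\varepsilon=0.01$, we have $\Delta/2>1.45$. All Q-values of both players can therefore be perturbed at once by up to $1.45$. Under (1), neither player ever changes a greedy action, and the perturbation decays.

### 1.4 Learning without time-scale separation

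Equation (1) assumes that the environment equilibrates much faster than agents learn. Local stability does not depend on this assumption.

**Corollary 1.** *Let $g$ be best-response consistent at $\varepsilon>0$, and let $\tilde p$ be the stationary distribution under $X_g^\varepsilon$. Evaluate the coefficients of (1) at the current state distribution $p$, which evolves by $\dot p=p(P-I)$, where $P$ is the state transition matrix under the current policy. Then $(\tilde p,Q_g)$ is locally exponentially stable for every $\alpha>0$.*

## 2 Discussion

The proof of Theorem 1 consists of one lemma and one inequality for each algorithm. Table 1 compares it with the original proof and with the natural shortcuts, which replace M-matrices by Gershgorin's theorem or adapt a single-agent argument.

| Route | Tools used to obtain decay of Q-value errors | Remaining in the greedy region | Actor–critic learning |
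|---|---|---|---|
| Geng et al. [6] | Spectral radius of stochastic matrices; diagonal scaling and spectra of M-matrices; stability of Hurwitz systems | From Lyapunov stability, with no radius of attraction | Second Jacobian and linearization theorem |
| Diagonal dominance | Gershgorin's theorem; stability of Hurwitz systems | As above | As above |
| Maximum-norm Lyapunov function [8, 9] | Dini derivative of a maximum; comparison theorem for Dini derivatives | Additional step | Additional argument |
| Polynomial Lyapunov function [11] | Weighted norms of a degree chosen from the dimension and $\gamma$; norm comparisons; integration of a differential inequality | Additional step | Additional argument |
| This work | Sign of a derivative at a first zero | Same step | Same lemma |

**Table 1. What each route to the criterion requires.** All routes use the basic existence theory of ordinary differential equations.

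A reader who takes the general theorems in Table 1 for granted can also write a brief proof. Our simplification is that those theorems are no longer needed, and the few lines of Lemma 1 replace all of them. We never differentiate a norm or the vector field, and we never integrate an inequality.

The individual ingredients are not new. The neighborhood of radius $\Delta/2$, on which the dynamics are affine, appears in [6]. The estimate at a largest coordinate is the usual maximum-norm estimate for Q-learning, and [8, 9] are the closest earlier arguments. First-contact reasoning is standard for differential inequalities [16], and shrinking boxes have been studied in control theory [17]. The decay of inferior actions near a strict equilibrium is familiar from replicator dynamics [2]. Our contribution is to combine these into one elementary proof of the entire multi-agent criterion, together with the explicit bounds and Corollary 1.

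Because the argument inspects one instant at a time, it does not require constant rates. The proof of Theorem 1(a) is unchanged if each Q-entry has its own continuous, time-dependent learning rate bounded below by $\alpha$. Like the original criterion, our results are local and concern deterministic dynamics. They do not address equilibria on the boundaries of greedy regions or transitions caused by sampling noise.

## 3 Methods

### 3.1 Environments

In state $s$, agents receive independent observations with probabilities $p^i(o\mid s)$. A joint action $\boldsymbol a$ yields rewards $R^i(s,\boldsymbol a)$ and leads to state $s'$ with probability $T(s,\boldsymbol a,s')$. Write $\pi^j(a\mid s)=\sum_o p^j(o\mid s)X^j(o,a)$. The state transition matrix is

$$
P(s,s')=\sum_{\boldsymbol a}\Big[\prod_j\pi^j(a^j\mid s)\Big]T(s,\boldsymbol a,s').
$$

Given its stationary distribution $\tilde p$, set $\tilde p^i(o)=\sum_s\tilde p(s)p^i(o\mid s)$ and $\tilde p^i(s\mid o)=\tilde p(s)p^i(o\mid s)/\tilde p^i(o)$. For batch size $B\ge1$, the coefficients are

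$$
\begin{aligned}
\tilde R^i(o,a)&=\sum_{s,\;\boldsymbol a:\,a^i=a}\tilde p^i(s\mid o)\Big[\prod_{j\ne i}\pi^j(a^j\mid s)\Big]R^i(s,\boldsymbol a),\\
\tilde T^i(o,a,o')&=\sum_{s,\,s',\;\boldsymbol a:\,a^i=a}\tilde p^i(s\mid o)\Big[\prod_{j\ne i}\pi^j(a^j\mid s)\Big]T(s,\boldsymbol a,s')\,p^i(o'\mid s'),\\
\tilde\nu^i(o,a)&=1-\big[1-\tilde p^i(o)X^i(o,a)\big]^B .
\end{aligned}
$$

Thus $\tilde T^i(o,a,\cdot)$ is a probability vector, and $\tilde\nu^i(o,a)>0$ under $X_g^\varepsilon$ when $\varepsilon>0$.

### 3.2 Deterministic Learning Dynamics

We first check that the objects in Theorem 1 are well defined, as any proof must presuppose. A solution $z$ of the homogeneous version of (3) or (4) satisfies $\|z\|\le\gamma\|z\|$, so $z=0$. Both square systems therefore have unique solutions.

The unique stationary distribution also solves a nonsingular linear system, obtained from $\tilde pP=\tilde p$ by replacing one equation with the normalization. By Cramer's rule, $\tilde p$, the coefficients and $\bar Q$ are rational functions of $X$ with nonvanishing denominators. Hence they are smooth near the policy considered.

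If observations identify the state, then $\tilde p^i(\cdot\mid o)$ is a fixed point mass and $\tilde R,\tilde T$ are polynomials in $X$. In that case, part (b) needs no assumption on the stationary distribution.

### 3.3 Stable Equilibria of MARL Systems

**Lemma 1 (Shrinking box).** *Let $r,\kappa>0$, and let $x:[0,t_1)\to\mathbb R^n$ be continuous with $\|x(0)\|<r$. Suppose that whenever $|x_k(t)|=\|x(t)\|<r$, the derivative $\dot x_k(t)$ exists and*

$$
x_k\dot x_k\le-\kappa x_k^2. \tag{5}
$$

*Then $\|x(t)\|\le e^{-\kappa t}\|x(0)\|$ for all $t\in[0,t_1)$.*

*Proof.* For $0<\eta<r-\|x(0)\|$, let $w(t)=e^{-\kappa t}\|x(0)\|+\eta$. Then $0<w<r$ and $\dot w>-\kappa w$. Suppose that $\|x\|$ reaches $w$, first at time $t>0$ and in coordinate $k$. The function $x_k^2-w^2$ is negative before $t$ and zero at $t$, so its derivative at $t$ is nonnegative. At that time,

$$
x_k\dot x_k\ge w\dot w>-\kappa w^2=-\kappa x_k^2,
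$$

contrary to (5). Hence $\|x\|<w$ throughout. Let $\eta\to0$. $\square$

*Proof of Theorem 1.* (a) Let $x=Q-Q_g$, with coordinates $k=(i,o,a)$. When $\|x\|<\Delta/2$, each gap changes by less than $\Delta$. So $g$ is the unique greedy profile of $Q$, and (1) has the same coefficients as (4). Using (4) to eliminate the reward gives

$$
\dot x_k=\alpha\tilde\nu_k(\gamma y_k-x_k),\qquad y_k=\sum_{o'}\tilde T^i(o,a,o')\,x^i(o',g^i(o')). \tag{6}
$$

In particular, $x=0$ is an equilibrium. Since $y_k$ is an average of coordinates of $x$, we have $|y_k|\le\|x\|$. If $|x_k|=\|x\|$, then

$$
x_k\dot x_k=\alpha\tilde\nu_k(\gamma x_ky_k-x_k^2)\le-\alpha(1-\gamma)\nu_{\min}\,x_k^2 .
$$

Lemma 1 with $r=\Delta/2$ gives the claim.

(b) Let $x$ list the probabilities $X^i(o,a)$ with $a\ne g^i(o)$. By normalization, $\|x\|\le\|X-X_g^0\|\le|\mathcal A|\,\|x\|$. At $x=0$, equation (3) is equation (4). The bracket in (2) is then zero for $a=g^i(o)$ and at most $-\Delta$ for $a\ne g^i(o)$, and $X_g^0$ is an equilibrium. By continuity, the latter brackets are at most $-\Delta/2$ on some box $\|x\|<r$. There, every coordinate satisfies

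$$
x_k\dot x_k\le-\frac{\alpha_X\Delta}{2\tau}\,x_k^2,
$$

and Lemma 1 gives the claim.

In both cases, the bound confines the trajectory to a compact set near which the vector field is smooth. The trajectory is therefore unique and exists for all $t\ge0$. $\square$

*Proof of Proposition 1.* The policy of $Q$ is $X_g^\varepsilon$, and each maximum in (1) is attained at $g^i(o')$. All $\tilde\nu^i(o,a)$ are positive, so $Q$ is an equilibrium exactly when all brackets vanish. These equations are (4), whose only solution is $Q_g$. Finally, $Q_g$ has $g$ as its unique greedy profile exactly when $\Delta>0$. $\square$

This completes the proof of the criterion.

### 3.4 Coupled Dynamics of Agents and Environment

*Proof of Corollary 1.* Let $x=Q-Q_g$. Freeze the policy at $X_g^\varepsilon$ and replace each maximum by the entry at $g^i(o')$. The frozen system agrees with the true one while $\|x\|<\Delta/2$, so it suffices to prove local exponential stability for the frozen system.

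Since $\tilde p$ is unique, some state is reachable from every state. The stochastic matrix $e^{P-I}$ therefore has a positive column, and so it contracts the $\ell^1$ distance between distributions by a factor less than one (Doeblin's bound). Hence there are constants $C,\lambda>0$ such that

$$
\|p(t)-\tilde p\|\le d(t):=Ce^{-\lambda t}\|p(0)-\tilde p\|.
$$

The coefficients are smooth in $p$ near $\tilde p$. For small $d(0)$, equation (6) is thus replaced, for all $t\ge0$, by

$$
\dot x_k=\alpha\nu_k(\gamma y_k+\xi_k-x_k),\qquad \nu_k\ge\frac{\nu_{\min}}2,\quad |y_k|\le\|x\|,\quad|\xi_k|\le L\,d(t).
$$

Here, $\xi_k$ is the residual of $Q_g$ in (4) when the coefficients are evaluated at $p(t)$, and $L>0$ is a Lipschitz constant.

Append the coordinate $x_0=2Ld(t)/(1-\gamma)$ to $x$, and call the enlarged vector $\hat x$. Then $\dot x_0=-\lambda x_0$ and $|\gamma y_k+\xi_k|\le\frac{1+\gamma}{2}\|\hat x\|$. Every largest coordinate of $\hat x$ therefore satisfies (5) with

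$$
\kappa=\min\{\lambda,\ \alpha(1-\gamma)\nu_{\min}/4\}.
$$

For $\|\hat x(0)\|<\Delta/2$, Lemma 1 gives $\|\hat x(t)\|\le e^{-\kappa t}\|\hat x(0)\|$, which bounds both $Q(t)-Q_g$ and $p(t)-\tilde p$ as required. $\square$
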